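# The Pareto Frontier Between Communication and Computation in Convex Stochastic Optimization on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed stochastic optimization of smooth convex and strongly convex objectives under arbitrary data heterogeneity. Huang et al. showed how flexible gradient tracking (FlexGT) trades communication for computation as its parameters vary. We determine the best trade-off available to any linear-span algorithm, on every connected graph and up to universal constants. The frontier is attained by an accelerated method, MR-FlexGT, in which remote nodes report less often and gradient noise is averaged over neighborhoods of tunable size. The graph enters through its diameter and three further radii, and we prove a matching lower bound for each. In terms of the spectral gap, the method replaces the factors $L/\mu$ and $1/\epsilon$ in the communication bounds of Acc-FlexGT by their square roots, and it sharpens the logarithmic factors of recent accelerated methods. On some graphs it improves on spectral-gap bounds by a polynomial factor in the number of nodes.

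## I. Introduction

Nodes that train a model together pay both for sampling gradients and for exchanging messages. Averaging over more nodes reduces the first cost and increases the second. We ask for the exact relation between the two costs when $n\ge2$ nodes of a given graph solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where node $i$ observes only stochastic gradients of the convex function $f_i$.

### A. Literature Review

Gradient tracking [2], [3] removes the bias caused by heterogeneous data. Huang et al. [1] equipped it with adjustable numbers of local and gossip steps. Their Theorem 1 needs on the order of $(L/\mu)\log(1/\epsilon)$ rounds for strongly convex objectives and $LD^2/\epsilon$ rounds for convex ones, where $D$ bounds the initial distance to a solution. It also contains a topology term that does not decrease with $n$. Their Acc-FlexGT suppresses this term by repeated accelerated gossip. Pareto-optimality in [1] refers to the parameters of this family of methods.

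With exact gradients, accelerated rates are attained in [4], [5]. With stochastic gradients, they are attained up to logarithmic factors by Rogozin et al. [6], Kluger et al. [7], and Sun and Yuan [8]. Table I compares the recent bounds in terms of $\chi=(1-\sqrt{\rho_W})^{-1/2}$, where $\rho_W=\|W-\mathbf J\|_2^2$ for a gossip matrix $W$. The lower bounds in [4], [7], like the nonconvex ones in [9], [10], hold on selected graphs and constrain the two costs separately.

**Table I.** Network term of the communication bound when full linear speedup is sought.

| Method | Convex | Strongly convex |
|---|---|---|
| Acc-FlexGT [1], $\beta$ local steps | $\chi\frac{LD^2}{\epsilon}\log(n\beta)$ | $\chi\frac L\mu\log\frac1\epsilon\log\frac{n\beta L}{\mu}$ |
| DDA-SGD [7] | $\tilde{\mathcal O}\big(\chi\sqrt{LD^2/\epsilon}\big)$ | $\tilde{\mathcal O}\big(\chi\sqrt{L/\mu}\log\frac1\epsilon\big)$ |
| MG-ADSGD [8] | not treated | $\tilde{\mathcal O}\big(\chi\sqrt{L/\mu}\log\frac1\epsilon\big)$ |
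| Corollary 1 | $\chi\sqrt{LD^2/\epsilon}\,\log n$ | $\chi\sqrt{L/\mu}\,\big(\log\frac{\mu D^2}\epsilon+\log^2n\big)$ |
| Theorem 2 | tight on every graph | tight on every graph |

Upper bounds using finer graph information appear in [11], [12]. Tyurin and Richtárik [13] give graph-dependent time complexities for identical local functions, and for heterogeneous functions of which only the average is assumed smooth. Woodworth et al. [14] determine the convex trade-off, up to logarithms, for identical functions on the complete graph.

### B. Contributions

- We improve the convex and strongly convex parts of [1, Theorem 1]. The new bounds have accelerated rates and a single noise term (Theorem 1).
- For every connected graph, we characterize the whole set of achievable pairs of computation and communication costs, with no logarithmic gap (Theorem 2).

Several ingredients come from earlier work. The method combines gradient extrapolation [15], averaged query points [16], and a mixture of proximal terms with different periods, an idea used by Zhang and Jaillet [17]. Tracking errors are absorbed by Bregman terms as in [5]. The hard instances descend from Nesterov's chain [18] and its distributed forms [19], [4]. Placing the noise at the front of a chain is due to [20], [14], and shielding a chain by a maximum follows [21].

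The lower bounds concern span algorithms, as in [4], [7], with general unbiased oracles and unrestricted dimension. Theorem 2 counts communication steps without limiting message size, whereas Corollary 1 uses a constant number of vectors per message. We make no claim about the nonconvex part of [1, Theorem 1].

### C. Paper Organization

Section II gives the model and the method, and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI works out three examples, and Section VII concludes. Three supporting lemmas are proved in the Appendix.

### D. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\mathbf J=\mathbf 1\mathbf 1^\top/n$. Local vectors are stacked as rows. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

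## II. Problem Formulation and Algorithm Design

The nodes form a graph $\mathcal G$ with vertex set $\mathcal V$, distance $\operatorname{dist}$, closed balls $B(i,r)$ and diameter $\Delta$. A matrix is *$r$-local* if its $(i,j)$ entry is zero whenever $\operatorname{dist}(i,j)>r$.

### A. Assumptions and Definitions

**Assumption 1 (Convexity).** Each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and $f$ has a minimizer $x^*$ with $\|x^*\|\le D$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Bounded variance).** A query of node $i$ at $x$ returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$, using fresh independent randomness.

**Assumption 4 (Graph connectivity).** The graph is undirected, connected and known.

**Definition 1 (Span algorithm).** Each node holds a subspace, initially $\{0\}$. In a *computation step*, each node may query one point of its subspace and adjoin the answer. In a *communication step*, each node adjoins the subspaces of its neighbors. The output lies in the subspace of some node. All choices, including the order of the steps, may be adaptive and random.

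**Definition 2 (Achievability).** Fix $\mathcal G,L,\mu,D,\sigma,\epsilon$. A pair $(N,R)$ is *achievable* if some span algorithm with at most $N$ computation steps and $R$ communication steps has $\mathbb Ef(\hat x)-f(x^*)\le\epsilon$ on every instance of Assumptions 1–3, in every dimension.

**Definition 3 (Graph radii).**

- The *mixing radius* $\tau$ is the least integer such that some symmetric $\tau$-local matrix $M$ has $\|M-\mathbf J\|_2\le1/17$.
- For $T\ge1$, the *access radius* $\ell(T)$ is the least $\ell>0$ such that
$$\frac1n\sum_i\Big(e^{\operatorname{dist}(i,F)/(T\ell)}-1\Big)^2\le\frac1{T^2}\quad\text{for all }F\subseteq\mathcal V\text{ with }|F|\ge n/4.\tag{2}$$
- The *sampling radius* $r(m)$ is the least integer $r\ge0$ such that at least $n/2$ nodes have $|B(i,r)|\ge m$. Thus $r(m)=0$ for $m\le1$ and $r(m)=\infty$ for $m>n$.

We have $1\le\tau\le\Delta$ and $r(n)\le\Delta$. Let $\ell_\infty^2=\max_{|F|\ge n/4}\frac1n\sum_i\operatorname{dist}(i,F)^2$. Since $e^y-1\ge y$, and $e^y-1\le2y$ on $[0,1]$,

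$$\ell_\infty\le\ell(T)\le\max\{2\ell_\infty,\Delta/T\}.\tag{3}$$

The quantity $\ell_\infty$ is a variant of the spread constant of [22]. Approximation of $\mathbf J$ by local matrices is studied in coarse geometry [23].

### B. The MR-FlexGT Algorithm

Multi-rate FlexGT lets the nodes track one reference sequence, which is driven by delayed gradients.

*Parameters.* Choose $\nu\in(0,L]$ with $\nu\ge\mu$, a batch size $\beta>0$, a target speedup $m\in[1,n]$, and a number of rounds $K$ that is a power of two. Let $\theta\le2^{-11}$ be the universal constant fixed in Section IV-B. Set

$$T=\sqrt{L/\nu},\qquad\omega=\theta/T,\qquad A_t=(e^{\omega t}-1)^2,\qquad a_t=A_t-A_{t-1},$$

$$\beta_t=1+\lfloor\beta e^{-\omega(K-t)/2}\rfloor,\qquad m_t=\max\{1,me^{-\omega(K-t)/2}\}.$$

Each node has a period in $\{1,2,4,\dots,K\}$. Let $\mathcal V_p$ be the set of nodes with period $p$, and put $\pi_p=|\mathcal V_p|/n$ and $q_p=e^{\omega p}$. Sums over $p$ run over $p=1$ and the periods in use. We require

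$$\sum_{p\ge2}\pi_p(q_p^3-1)^2\le2^{-16}T^{-2}.\tag{4}$$

Put $\nu_1=\nu/2$ and $\nu_p=2^{15}L\pi_p(q_p^3-1)^2$ for $p\ge2$. By (4) and $q_1^3-1\le4\omega$,

$$\sum_p\nu_p\le\nu,\qquad\nu_p\ge2^{15}L\pi_pq_p^4(q_p-1)^2\quad\text{for every }p.\tag{5}$$

*Samples.* The functions $h_i=f_i-\frac\mu2\|\cdot\|^2$ are convex and $L$-smooth. A node $i\in\mathcal V_p$ samples at snapshot points $x_{i,pb}$, where $x_{i,0}=0$. Its estimate $g_{i,b}$ of $\nabla h_i(x_{i,pb})$ is the mean of $\beta_{pb}$ oracle answers, minus $\mu x_{i,pb}$. Let $\mathbf G_b^p$ have rows $g_{i,b}$ on $\mathcal V_p$ and zero rows elsewhere. Put $\bar g_b^p=\mathbf 1^\top\mathbf G_b^p/n$ and $\bar g_0=\sum_p\bar g_0^p$.

*Reference sequence.* Block $b$ of period $p$ consists of the rounds $p(b-1)<t\le pb$. Define

$$a_b^p=A_{pb}-A_{p(b-1)},\qquad\Gamma_b^p=1+A_{p(b-1)},\qquad u_b^p=\bar g_{b-2}^p+\frac{a_{b-2}^p}{a_b^p}\big(\bar g_{b-2}^p-\bar g_{b-4}^p\big),$$

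with $a_b^p=0$ and $\bar g_b^p=\bar g_0^p$ for $b\le0$. For $t=1,\dots,K$, with $b=\lceil t/p\rceil$ in each summand, let

$$z_t=\arg\min_z\Big\{\frac\nu2\|z\|^2+\sum_p\Big[\langle u_b^p,z\rangle+\frac{\nu_p\Gamma_b^p}{2a_b^p}\|z-z_{b-1}^p\|^2\Big]\Big\},\qquad x_t=\frac1{A_t}\sum_{s=1}^ta_sz_s.\tag{6}$$

Here $x_0=z_0^p=0$, and $z_b^p$ is the $a_t$-weighted mean of $z_t$ over block $b$. The recursion is linear, so there are deterministic scalars $\kappa_t,\kappa_{t,b}^p$ such that

$$x_t=\kappa_t\bar g_0+\sum_p\ \sum_{b\ge1:\ p(b+1)<t}\kappa_{t,b}^p\,(\bar g_b^p-\bar g_{b-1}^p).$$

*Tracking.* The snapshots use approximate averages of the gradient increments. The point $x_{i,t}$ is row $i$ of

$$\mathbf x_t=\kappa_t\mathbf 1\bar g_0+\sum_p\ \sum_{b\ge1:\ p(b+1)<t}\kappa_{t,b}^p\,E_{t,t-pb}(\mathbf G_b^p-\mathbf G_{b-1}^p),\tag{7}$$

where the deterministic $n\times n$ matrices $E_{t,l}$ satisfy

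$$\|E_{t,l}-\mathbf J\|_2\le64\cdot16^{-l},\qquad\|E_{t,l}-\mathbf J\|\le64\cdot16^{-l}\sqrt{n/m_t}.\tag{8}$$

**Algorithm 1 (MR-FlexGT).**

1. Every node computes $g_{i,0}$, and the network computes $\bar g_0$ exactly.
2. For $1\le b\le K/p-2$, during block $b+1$, each node $i\in\mathcal V_p$ obtains the snapshot $x_{i,pb}$ of (7), computes $g_{i,b}$, and submits $g_{i,b}-g_{i,b-1}$ for averaging.
3. After round $K$, the network computes $x_K$ exactly and outputs it.

Lemma 5 constructs suitable periods, matrices and a communication schedule on any graph.

## III. Main Results

### A. Convergence

**Theorem 1.** Suppose Assumptions 1–3 and conditions (4) and (8) hold, and $\omega K\ge1$. Then

$$\mathbb Ef(x_K)-f(x^*)\le\frac{(\nu-\mu)D^2}2+\frac32\nu D^2e^{-2\omega K}+\frac{C\sigma^2}{\sqrt{L\nu}\,\beta m}.\tag{9}$$

In particular:

**i) Strongly convex:** for $\nu=\mu>0$,
$$\mathbb Ef(x_K)-f(x^*)\le\frac32\mu D^2e^{-2\theta K\sqrt{\mu/L}}+\frac{C\sigma^2}{\sqrt{L\mu}\,\beta m}.$$

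**ii) Convex:** for $\mu=0$, $K\ge1/\theta$ and $\nu=L/(\theta K)^2$,
$$\mathbb Ef(x_K)-f(x^*)\le\frac{CLD^2}{K^2}+\frac{CK\sigma^2}{L\beta m}.$$

*Proof.* See Section IV-B.

**Remark 1.** For $m=n$, these are the rates of centralized accelerated minibatch SGD. In contrast to [1, Theorem 1], there is no separate topology term and no dependence on the initial disagreement of the gradients. The graph determines only the cost of a round.

### B. Pareto-optimal Trade-offs

For a target accuracy $\epsilon$, set

$$\nu=\max\Big\{\mu,\frac\epsilon{D^2}\Big\},\qquad T=\sqrt{\frac L\nu},\qquad H=1+\Big\lfloor\log_2\frac{\nu D^2}\epsilon\Big\rfloor,\qquad S=\frac{\sigma^2}{\nu\epsilon}.\tag{10}$$

If $\mu=0$, then $T=\sqrt{LD^2/\epsilon}$, $H=1$ and $S=\sigma^2D^2/\epsilon^2$. If $\epsilon\le\mu D^2/2$, then $T=\sqrt{L/\mu}$, $H\asymp\log(\mu D^2/\epsilon)$ and $S=\sigma^2/(\mu\epsilon)$. Define

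$$\mathsf N(m)=TH+\frac Sm,\qquad\mathsf R(m)=\Delta+T\sum_{s=0}^{H-1}\Big(\tau+\ell(T)+r(2^{-s}m)\Big).$$

**Theorem 2.** There are universal constants $c,C>0$ such that the following holds for every graph satisfying Assumption 4 and all $0\le\mu\le L/2$, $\sigma\ge0$ and $0<\epsilon\le cLD^2$.

**i) Upper bound:** For every $m\in[1,n]$, MR-FlexGT achieves $(C\,\mathsf N(m),\,C\,\mathsf R(m))$.

**ii) Lower bound:** If $(N,R)$ is achievable, then $N\ge c\,\mathsf N(m)$ and $R\ge c\,\mathsf R(m)$ for some $m\in[1,n]$.

*Proof.* See Sections IV-C and V.

Thus the curve $m\mapsto(\mathsf N(m),\mathsf R(m))$ describes the Pareto frontier up to a constant factor on each axis. The next result uses gossip with a given weight matrix.

**Corollary 1.** Let $W$ be $1$-local and doubly stochastic with $\rho_W<1$. In the setting of Theorem 2, for every $m\in[1,n]$, accuracy $\epsilon$ is reached with $C\,\mathsf N(m)$ computation steps and

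$$C\chi\Big[\log n+T\big(H+\log(2m)\min\{H,\log(2m)\}\big)\Big]\tag{11}$$

communication steps, each sending $\mathcal O(1)$ vectors per edge.

*Proof.* See Section IV-D.

**Remark 2.** In the strongly convex case, the price of linear speedup in (11) is an additive term of order at most $\chi\sqrt{L/\mu}\log^2n$, independent of $\epsilon$. The logarithmic factor in [7] grows with the sample budget and the heterogeneity. The sample bound in [8] has an extra factor $\log(1/\epsilon)$. Neither loss occurs here.

## IV. Convergence Analysis

**Proof sketch.** The proximal terms in (6) control the motion of the block means (Lemma 1), and smoothness controls the gradient increments (Lemma 2). Together they absorb the errors due to delay (Lemma 3) and inexact averaging (Lemma 4 in the Appendix).

For $i\in\mathcal V_p$, write $y_{i,b}=\nabla h_i(x_{i,pb})$ and $\xi_{i,b}=g_{i,b}-y_{i,b}$. Define $\bar y_b^p$ and $\bar\xi_b^p$ as for $\bar g_b^p$. Estimates with $b\ge\max\{1,K/p-1\}$ are never used, and for these we put $\xi_{i,b}=0$.

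Give $g_{i,b}$ the time index $pb$. The points $z_1,\dots,z_t$ and $\mathbf x_t$ depend only on samples with index below $t$. Given those samples, the noises with index $t$ are independent and centered. All second moments are finite by induction.

Put $z_b^p=x^*$ for $b>K/p$, and define

$$\mathcal Z_p=\sum_{b=1}^{K/p+1}\Gamma_b^p\,\mathbb E\|z_b^p-z_{b-1}^p\|^2,\qquad\mathcal Y_p=\sum_{b=1}^{K/p}\frac{A_{pb}}n\sum_{i\in\mathcal V_p}\mathbb E\|y_{i,b}-y_{i,b-1}\|^2,$$

$$\mathcal E=\sum_{t=1}^K\frac{A_t}n\,\mathbb E\|\mathbf x_t-\mathbf 1x_t\|^2,\qquad w_t=\frac{\sigma^2e^{\omega(K+t)}}{\beta m},\qquad\mathcal N=\sum_{t=0}^{K-1}w_t.$$

The schedules and the monotonicity of $w_t$ give

$$\frac{e^{2\omega t}\sigma^2}{\beta_tm_t}\le w_t,\qquad\sum_{b=0}^{K/p-1}w_{pb}\le\frac{\mathcal N}p,\qquad\mathcal N\le\frac{\sigma^2e^{2\omega K}}{\omega\beta m}.\tag{12}$$

When $p$ is fixed, we drop it from $q,a_b,\Gamma_b,z_b,u_b$ and the barred quantities. We have $A_{pb}=(q^b-1)^2$, $a_b\le2q^{b-1}(q-1)(q^b-1)$ and $\Gamma_b\ge q^{2(b-1)}/2$. Hence

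$$A_{pb}\le(q+1)^2A_{p(b-1)}\quad(b\ge2),\qquad a_b^2\le8(q-1)^2A_{pb}\Gamma_b\quad(b\ge1).\tag{13}$$

Unmarked sums over $b$ run from $1$ to $K/p$.

### A. Key Lemmas

**Lemma 1.** The reference sequence satisfies

$$\sum_{p,b}a_b^p\,\mathbb E\langle u_b^p,z_b^p-x^*\rangle+\frac{\nu A_K}2\,\mathbb E\big(\|x_K\|^2-\|x^*\|^2\big)\le\frac{\nu D^2}2-\sum_p\frac{\nu_p}2\mathcal Z_p.$$

*Proof.* Fix $t$ and let $\eta_p=\nu_p\Gamma_b^p/a_b^p$ with $b=\lceil t/p\rceil$. By (5), the objective in (6) is strongly convex with modulus at least $\sum_p(\eta_p+\nu_p)$. Comparing its minimizer with $x^*$ gives

$$\sum_p\langle u_b^p,z_t-x^*\rangle+\frac\nu2\big(\|z_t\|^2-\|x^*\|^2\big)\le\frac12\sum_p\Big[\eta_p\|x^*-z_{b-1}^p\|^2-\eta_p\|z_t-z_{b-1}^p\|^2-(\eta_p+\nu_p)\|x^*-z_t\|^2\Big].$$

Multiply by $a_t$ and sum over $t$. By Jensen's inequality and $\Gamma_b+a_b=\Gamma_{b+1}$, block $b$ of period $p$ contributes at most

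$$\frac{\nu_p}2\Big[\Gamma_b\|x^*-z_{b-1}\|^2-\Gamma_{b+1}\|x^*-z_b\|^2-\Gamma_b\|z_b-z_{b-1}\|^2\Big]$$

to the right side. This telescopes, with $\Gamma_1=1$. On the left, use $A_K\|x_K\|^2\le\sum_ta_t\|z_t\|^2$. ∎

**Lemma 2.** With $h=\frac1n\sum_ih_i$,

$$A_K\,\mathbb E[h(x_K)-h(x^*)]\le\sum_p\Big[\sum_ba_b^p\,\mathbb E\langle\bar g_b^p,z_b^p-x^*\rangle-\frac{\mathcal Y_p}{16Lq_p^2}+L\pi_p(q_p-1)^2\mathcal Z_p\Big]+2L\mathcal E.$$

*Proof.* Fix $i\in\mathcal V_p$. Let $e_b=x_{i,pb}-x_{pb}$, and let $\varphi$ be the tangent affine function of $h_i$ at $x_{i,pb}$. Smoothness and convexity give

$$h_i(x_{pb})\le\varphi(x_{pb})+\tfrac L2\|e_b\|^2,\qquad\varphi(x)\le h_i(x)-\tfrac1{2L}\|y_{i,b}-\nabla h_i(x)\|^2\quad\text{for all }x.$$

Since $A_{pb}x_{pb}=A_{p(b-1)}x_{p(b-1)}+a_bz_b$, it follows that

$$\begin{aligned}&A_{pb}h_i(x_{pb})-A_{p(b-1)}h_i(x_{p(b-1)})-a_bh_i(x^*)\\&\quad\le a_b\langle y_{i,b},z_b-x^*\rangle+\frac{LA_{pb}}2\|e_b\|^2-\frac{A_{p(b-1)}}{2L}\|y_{i,b}-\nabla h_i(x_{p(b-1)})\|^2.\end{aligned}$$

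The last squared norm is at least $\frac12\|y_{i,b}-y_{i,b-1}\|^2-L^2\|e_{b-1}\|^2$. For $b\ge2$, (13) therefore bounds the last term, with its sign, by

$$-\frac{A_{pb}}{16Lq^2}\|y_{i,b}-y_{i,b-1}\|^2+\frac{LA_{p(b-1)}}2\|e_{b-1}\|^2.$$

For $b=1$ that term is zero. Since $x_{i,p}-x_{i,0}=z_1-z_0+e_1$,

$$0\le-\frac{A_p}{16Lq^2}\|y_{i,1}-y_{i,0}\|^2+\frac{LA_p}8\big(\|z_1-z_0\|^2+\|e_1\|^2\big),$$

where $A_p=(q-1)^2$. Sum over $b$, average over all nodes, and use $\mathbb E\langle\xi_{i,b},z_b-x^*\rangle=0$. ∎

**Lemma 3.** For each $p$,

$$\sum_ba_b\,\mathbb E\langle\bar g_b-u_b,z_b-x^*\rangle\le\frac{\nu_p}4\mathcal Z_p+\frac{\mathcal Y_p}{32Lq^2}+\frac{\mathcal N}{Lp}.$$

*Proof.* Put $\delta_b=a_b(\bar g_b-\bar g_{b-2})$, so that $a_b(\bar g_b-u_b)=\delta_b-\delta_{b-2}$. Summation by parts turns the left side into $\sum_b\mathbb E\langle\delta_b,z_b-z_{b+2}\rangle$. Since $\Gamma_b$ increases, $\sum_b\Gamma_b\mathbb E\|z_b-z_{b+2}\|^2\le4\mathcal Z_p$. By Young's inequality and (13), the left side is at most

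$$\frac{\nu_p}4\mathcal Z_p+\frac{32(q-1)^2}{\nu_p}\sum_bA_{pb}\,\mathbb E\|\bar g_b-\bar g_{b-2}\|^2.$$

Write $\bar g_b-\bar g_{b-2}=(\bar y_b-\bar y_{b-1})+(\bar y_{b-1}-\bar y_{b-2})+\bar\xi_b-\bar\xi_{b-2}$. By Cauchy–Schwarz and (13), the weighted sums of squares of the first two parts are at most $\pi_p\mathcal Y_p$ and $4q^2\pi_p\mathcal Y_p$.

Independence, (12) and $m_t\le n$ give $q^{2b}\mathbb E\|\bar\xi_b\|^2\le\pi_pw_{pb}$ for $b\ge0$. Also $\bar\xi_{K/p}=0$ and $A_{pb}\le q^{2b}$. So the two noise parts together contribute at most $3q^4\pi_p\mathcal N/p$. Hence

$$\sum_bA_{pb}\,\mathbb E\|\bar g_b-\bar g_{b-2}\|^2\le20q^2\pi_p\mathcal Y_p+12q^4\pi_p\mathcal N/p,$$

and (5) completes the proof. ∎

### B. Proof of Theorem 1

Let $\tilde f=h+\frac\nu2\|\cdot\|^2$. Add Lemmas 1 and 2 and apply Lemma 3. By (5), the coefficient of every $\mathcal Z_p$ is nonpositive. Since $\sum_p1/p\le2$,

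$$A_K\,\mathbb E[\tilde f(x_K)-\tilde f(x^*)]\le\frac{\nu D^2}2-\sum_p\frac{\mathcal Y_p}{32Lq_p^2}+\frac{2\mathcal N}L+2L\mathcal E.$$

Lemma 4 gives $\mathcal E\le C_0\theta^4L^{-2}(\sum_p\mathcal Y_p/q_p^2+\mathcal N)$, with $C_0$ independent of $\theta$. Fix $\theta\in(0,2^{-11}]$ with $2C_0\theta^4\le1/32$. The right side is then at most $\nu D^2/2+3\mathcal N/L$.

Now $A_K\ge e^{2\omega K}/3$ because $\omega K\ge1$. Moreover,

$$f(x_K)-f(x^*)\le\tilde f(x_K)-\tilde f(x^*)+(\nu-\mu)D^2/2.$$

Together with (12), these facts prove (9). ∎

### C. Proof of Theorem 2(i)

Take $\nu$ from (10), let $K$ be the least power of two with $\omega K\ge H$, and use Lemma 5. The first two terms of (9) are at most $\epsilon/2$ and $\frac32\epsilon\,2^He^{-2H}\le0.41\epsilon$. The third is at most $0.09\epsilon$ if $\beta=1+C'S/(mT)$ with a large universal $C'$.

Since $K\le2H/\omega$, the number of computation steps is

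$$\sum_{t=0}^K\beta_t\le K+1+C\beta/\omega\le C\,\mathsf N(m).$$

Split the rounds, counted from the end, into at most $H$ windows of length at most $\lceil2/\omega\rceil$, all but the earliest of full length. In window $s=0,1,\dots$ we have $r(m_t)\le r(2^{-s}m)$. The communication count in Lemma 5 is therefore at most $C\,\mathsf R(m)$. ∎

### D. Proof of Corollary 1

Let $\lambda=\sqrt{\rho_W}$, $W'=(W+W^\top)/2$ and $k=\lceil4\chi\rceil$. With the Chebyshev polynomial $\mathsf T_k$, put $\bar W=\mathsf T_k(W'/\lambda)/\mathsf T_k(1/\lambda)$. If $\lambda=0$, put $\bar W=W$. Then $\bar W\mathbf 1=\mathbf 1$, and $\|\bar W-\mathbf J\|_2\le1/16$ because $\mathsf T_k(1/\lambda)\ge1+k^2(1-\lambda)$. All entries of $\bar W^l$ are positive once $16^l>n$, so

$$\Delta\le C\chi\log n.\tag{14}$$

Give every node period one and take $E_{t,l}=\bar W^{l+\lceil\log_{16}m_t\rceil}$. Conditions (4) and (8) hold.

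The state of (6) now consists of $\mathcal O(1)$ vectors. Each node keeps a copy, initialized from $\bar g_0$, and feeds it its own gradient increments after one multiplication by $\bar W$. The copies are multiplied by $\bar W$ after each update. By linearity, multiplying the copies of $x_t$ by $\bar W^{\lceil\log_{16}m_t\rceil}$ yields (7), and the average of the copies is $x_t$.

Round $t$ costs $C\chi\log(2m_t)$ communication steps, and the two exact averages cost $C\Delta$ on a breadth-first tree. Summing over the windows of Section IV-C gives (11). ∎

## V. Lower Bounds

We prove Theorem 2(ii). Let $(N,R)$ be achievable, and put $\mu_0=\max\{\mu,8\epsilon/D^2\}$. Then $\nu\le\mu_0\le8\nu$ and $\mu_0\le L/2$. Since $T^22^H\ge LD^2/\epsilon$, we may assume that $TH$ exceeds any fixed constant. Each local function below is $\frac{\mu_0}2\|x\|^2$ plus a convex $L/2$-smooth function, so it is $\mu$-strongly convex and $L$-smooth.

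### A. The Diameter

Take nodes $j_1,j_2$ at distance $\Delta$. In $\mathbb R^2$, add to $\frac{\mu_0}2\|x\|^2$ at node $j_k$ a linear term with coefficient $-n\mu_0D/\sqrt2$ on coordinate $k$. The minimizer is $(D,D)/\sqrt2$. If $R<\Delta/2$, every node misses one coordinate, and the error is at least $\mu_0D^2/4>\epsilon$. Hence

$$R\ge\Delta/2.\tag{15}$$

### B. Chains

The other instances are defined on square-summable sequences $x=(x_{[1]},x_{[2]},\dots)$ of finite-dimensional *levels*. Their minimizers have $\|x^*_{[l]}\|\propto e^{-\vartheta l}$ for some $\vartheta>0$, and are scaled so that $\|x^*\|^2=3D^2/4$. Put

$$k_*=\frac1{2\vartheta}\ln\frac{\mu_0D^2}{3\epsilon}\in\Big[\frac H{10\vartheta},\frac H{2\vartheta}\Big].\tag{16}$$

By strong convexity, a point supported on levels $l\le k_*$ has error at least $\frac38\mu_0D^2e^{-2\vartheta k_*}=9\epsilon/8$.

To obtain finite dimension, restrict the functions to sufficiently many initial levels. The restricted minima converge to $f(x^*)$, so the restricted minimizers converge to $x^*$. Eventually they have norm at most $D$, and the error above still exceeds $\epsilon$. Restriction only deletes trailing levels of the gradients, which does not affect the support arguments below. Consequently, *some run of the algorithm must reach a level beyond $k_*$.*

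### C. The Mixing Radius

Take $X,\zeta_i,\zeta,\hat a_i,\hat b_i$ from Lemma 6. At each node $i\in X$, add the term

$$\frac{c'L\zeta_i}2\sum_{l\ge0}\big(\langle\hat b_i,x_{[l]}\rangle-\langle\hat a_i,x_{[l+1]}\rangle\big)^2,$$

where $x_{[0]}=(u_0,0)$ is a constant. For a small universal $c'$, this is $L/2$-smooth.

Let $u_l$ be the first coordinate of $x_{[l]}$. By (22), the average of these terms is $\frac{c'L\zeta}2\sum_l(u_l-u_{l+1})^2$ plus a nonnegative quadratic form in the other coordinates. The minimizer therefore has $u_l=u_0e^{-\vartheta l}$ and all other coordinates zero, where $2(\cosh\vartheta-1)=\mu_0/(c'L\zeta)$. Thus $\vartheta\le C/T$.

After $k\tau+s$ communication steps, with $0\le s<\tau$, every vector held by node $i$ vanishes beyond level $k+1$ and satisfies

$$x_{[k+1]}\in\operatorname{span}\{\hat a_j:j\in X,\ \operatorname{dist}(i,j)\le s\}.$$

Communication preserves this property. So does a query at $i\in X$: the summand $l=k+1$ has zero gradient because $\langle\hat b_i,x_{[k+1]}\rangle=0$, and the summand $l=k$ adds only $\hat a_i$ at level $k+1$. Queries outside $X$ add nothing. Therefore $1+R/\tau>k_*\ge cTH$, and

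$$R\ge cTH\tau.\tag{17}$$

### D. The Access Radius

Choose $F$ attaining equality in (2) at $\ell=\ell(T)$, and let $\phi_i=\operatorname{dist}(i,F)$. With levels $x_{[l]}=(u_l,v_l)$, add at node $i$ the term

$$\frac L8\sum_{l\ge1}(v_l-u_{l-2\phi_i})^2,$$

where $u_l=u_0e^{-\vartheta l}$ is a constant for $l\le0$. The summands involve disjoint variables, so this is $L/2$-smooth. The sequences $u_l=u_0e^{-\vartheta l}$ and $v_l=v_0e^{-\vartheta l}$ minimize $f$ if

$$\Big(1+\frac{4\mu_0}L\Big)u_0=\frac{v_0}n\sum_ie^{-2\vartheta\phi_i},\qquad\Big(1+\frac{4\mu_0}L\Big)v_0=\frac{u_0}n\sum_ie^{2\vartheta\phi_i}.$$

A nonzero solution exists when

$$\frac1{n^2}\sum_{i,j}\cosh\big(2\vartheta(\phi_i-\phi_j)\big)=\Big(1+\frac{4\mu_0}L\Big)^2.$$

Since $\phi$ is not constant, this determines $\vartheta>0$. The right side is at most $1+128/T^2$. Subtract one, keep only the terms with $j\in F$, and use $\cosh2y-1\ge(e^y-1)^2/2$ for $y\ge0$. This gives

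$$\frac1n\sum_i(e^{\vartheta\phi_i}-1)^2\le\frac{32^2}{T^2}.$$

Since $e^{32y}-1\ge32(e^y-1)$, equality in (2) implies $\vartheta\le32/(T\ell)$.

After $s$ communication steps, node $i$ holds only coordinates $u_l$ with $l\le s+\Delta-\phi_i$ and $v_l$ with $l\le s+\Delta+\phi_i$. Communication preserves this because $\phi$ is $1$-Lipschitz. Queries preserve it because the variables of each summand lie either all inside or all outside this set, and the summands containing a constant lie inside. So $R+2\Delta>k_*$, and (15) and (16) give

$$R\ge cTH\,\ell(T).\tag{18}$$

### E. The Sampling Radius

We build a chain in which a level opens only after half of the preceding level has been collected at one node, while each sample supplies a single coordinate. Fix a real $m\ge1$, possibly larger than $n$.

*The links.* Let $\psi(s)=\max_{0\le\gamma\le1}(\gamma s-\gamma^2/2)$. It vanishes for $s\le0$ and satisfies $\psi(s)\ge s-1/2$, with equality for $s\ge1$. Define

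$$\Psi(s,y)=\psi(\|y\|)+\psi\big(s-\psi(\|y\|)\big)=\max_{0\le\gamma\le1}\big\{\gamma s+(1-\gamma)\psi(\|y\|)-\gamma^2/2\big\}.$$

This function is convex. Its gradient is $(\gamma,(1-\gamma)\Pi y)$, where $\gamma=\psi'(s-\psi(\|y\|))$ and $\Pi$ is the projection onto the unit ball. The gradient has norm at most $1$. It is $3$-Lipschitz, since $\gamma$ is $\sqrt2$-Lipschitz.

Define $\vartheta>0$ by $2(\cosh\vartheta-1)=96\mu_0/L$, so that $\vartheta\asymp1/T$ and $\vartheta\le4$. Let $\lambda_l=\lambda_0e^{-\vartheta l}$, and let level $l$ have dimension

$$d_l=1+\lfloor\sigma^2/(L\lambda_{l-1})^2\rfloor.$$

Put $u_l=\langle\mathbf 1,x_{[l]}\rangle/\sqrt{d_l}$, and let $x_{[l]}^\perp$ be the part of $x_{[l]}$ orthogonal to $\mathbf 1$. For sets $U_l$ of at least $n/2$ nodes, chosen below, add at node $i$ the function

$$\Phi_i(x)=\frac L{48}\Big[-\lambda_0u_1+\sum_{l\ge1:\ i\in U_l}\frac n{|U_l|}\,\lambda_l^2\,\Psi\Big(\frac{u_l-u_{l+1}}{\lambda_l}-\frac12,\frac{x_{[l]}^\perp}{\lambda_l}\Big)\Big].$$

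It is convex. It is $L/2$-smooth because $\sum_l[(u_l-u_{l+1})^2+\|x_{[l]}^\perp\|^2]\le4\|x\|^2$. Level $l$ of its gradient has norm at most $L\lambda_{l-1}$.

Consider the point with $x_{[l]}^\perp=0$ and $u_l=2\lambda_l/(1-e^{-\vartheta})$. Every link has $\gamma=1$ there, and $\partial f/\partial u_l=\mu_0u_l+\frac L{48}(\lambda_l-\lambda_{l-1})=0$. So this point is the minimizer, and its normalization gives $\lambda_0^2\asymp D^2/T^3$.

*The oracle.* Let $l$ be the last nonzero level of $\nabla\Phi_i(x)$, if there is one. Keep one uniformly random coordinate of that level, multiply it by $d_l$, and set the other coordinates of that level to zero. Leave the earlier levels unchanged and add $\mu_0x$. The answer is unbiased, with variance at most $(d_l-1)(L\lambda_{l-1})^2\le\sigma^2$.

*Progress.* Suppose $x$ vanishes beyond level $l\ge1$. Then $\nabla\Phi_i(x)$ vanishes beyond level $l+1$, and its level $l+1$ is a multiple of $\mathbf 1$. If at most half the coordinates of $x_{[l]}$ are nonzero, then $u_l^2\le\|x_{[l]}\|^2/2$. Hence $u_l\le\|x_{[l]}^\perp\|$, and link $l$ has $\gamma=0$. So level $l+1$ of the gradient is nonzero only if $i\in U_l$ and $x_{[l]}$ has more than $d_l/2$ nonzero coordinates. Whenever it is nonzero, level $l+1$ of the answer is nonzero too.

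Let $M=\lfloor k_*\rfloor\asymp TH$, and fix a run that reaches level $M+1$. Let $t_l$ be the first step producing a vector with nonzero level $l$. These are distinct computation steps, so

$$N\ge M\ge cTH.\tag{19}$$

Let the interval $[t_l,t_{l+1})$ contain $N_l$ computation steps and $R_l$ communication steps. Each answer in this interval introduces at most one coordinate of level $l$, and that coordinate travels at most $R_l$ edges before step $t_{l+1}$. Therefore

$$N_l\,|B(i,R_l)|>d_l/2\quad\text{for some }i\in U_l.\tag{20}$$

*Choice of the sets.* Put $b=\lceil M/H\rceil\asymp T$ and $H'=\lfloor M/b\rfloor\in[cH,H]$. For $0\le s<H'$, group $s$ consists of the levels with $sb\le M-l<(s+1)b$. By (16), there are a universal $c_1>0$ and a universal integer $C_1\ge1$ such that, in group $s$,

$$d_l\ge c\,\frac{\sigma^2T^3}{L^2D^2}e^{2\vartheta l}\ge c\,\frac STe^{-2\vartheta(M-l)}\ge\frac{4c_1S}b\,2^{-C_1s}.$$

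Let $m^{(s)}=2^{-C_1s}m$. If $1<m^{(s)}\le n$, use in group $s$ the set

$$U_l=\{i:|B(i,r(m^{(s)})-1)|<m^{(s)}\},$$

which has more than $n/2$ nodes. For all other levels let $U_l=\mathcal V$. These choices do not depend on the run.

Suppose $N\le c_1S/m$. If $l$ lies in group $s$ and $R_l<r(m^{(s)})$, then (20) gives $N_l>2c_1S/(bm)$. This can happen for at most half the levels of each group. By monotonicity of $r$,

$$R\ge\frac b2\sum_{s<H'}r(2^{-C_1s}m)\ge\frac b{2C_1}\sum_{s<H'}r(2^{-s}m)\ge cT\sum_{s<H}r(2^{-s}m).\tag{21}$$

### F. Proof of Theorem 2(ii)

For $m>n$, the right side of (21) is infinite. Hence $N\ge c_1S/n$. Take $m=\max\{1,c_1S/N\}\in[1,n]$. Then $N\ge c_1S/m$, which with (19) gives $N\ge c\,\mathsf N(m)$.

If $m>1$, then (21) applies. If $m=1$, its right side is zero. Averaging (15), (17), (18) and (21) gives $R\ge c\,\mathsf R(m)$. ∎

## VI. Examples

**Rings and tori of fixed dimension.** Here $\ell_\infty\asymp\Delta$, as one sees by taking $F$ to be a half of the torus. Thus $\mathsf R(m)\asymp TH\Delta$ for all $m$. Both costs can be minimized at once, and the optimal communication cost has no factor $\log n$.

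**Bounded-degree expanders.** Here $\chi\asymp1$, $\Delta\asymp\log n$, and $r(m)$ is at least of order $\log m$, with constants depending on the degree and the gap. By Theorem 2(ii), the bound (11) is tight along the whole frontier. Apart from the initial $\log n$ steps, a speedup of order $m$ multiplies communication by $\log(2m)$ when $\mu=0$. When $\mu>0$ and $H\ge\log(2m)$, it adds $\sqrt{L/\mu}\log^2(2m)$ steps.

**A clique with a tail.** Attach a path of $k=\lfloor n^{1/3}\rfloor$ nodes to a clique of $n-k$ nodes, with $n$ large. Averaging over the clique differs from $\mathbf J$ by $\sqrt{k/n}$ in operator norm, so $\tau=1$. Also $r(n/2)=1$ and $\ell_\infty^2\le1+k(k+1)^2/n\le C$. For $\mu=0$, (3) gives

$$\mathsf R(n/2)\asymp n^{1/3}+\sqrt{LD^2/\epsilon}.$$

By (14), a bound of order $\chi\sqrt{LD^2/\epsilon}$ is at least $cn^{1/3}\sqrt{LD^2/\epsilon}/\log n$ for every choice of $W$.

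## VII. Conclusions

We have determined, up to universal constants, the trade-off between computation and communication for smooth convex and strongly convex stochastic problems on every connected graph. One accelerated tracking method attains the whole frontier as its target speedup varies. The argument leaves open whether the same frontier holds for algorithms outside the span model, and whether bounded messages suffice on every graph.

## Appendix

**Lemma 4 (Consensus error).** There is a universal $C_0$ such that, for all $0<\theta\le2^{-11}$,

$$\mathcal E\le\frac{C_0\theta^4}{L^2}\Big(\sum_p\frac{\mathcal Y_p}{q_p^2}+\mathcal N\Big).$$

*Proof.* We first bound $\kappa_{t,b}^p$. From $a_t\le2\omega e^{\omega t}(e^{\omega t}-1)$ and $\Gamma_t^1\ge e^{2\omega t}/4$,

$$\frac{a_t}{\Gamma_t^1}\le8\omega(1-e^{-\omega t}),\qquad\frac{a_t}{A_t}\le\frac{2\omega}{1-e^{-\omega t}}.$$

By (6), $z_t$ is a nonnegative combination of earlier $z_s$ with total weight at most one, minus $\sum_pu_{\lceil t/p\rceil}^p$ times a stepsize of at most $a_t/(\nu_1\Gamma_t^1)$. The increment $\bar g_b^p-\bar g_{b-1}^p$ has a coefficient in $[0,2]$ in this sum, and coefficient zero for $t\le pb$.

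Put $l=t-pb$. By induction, the coefficient of this increment in each $z_s$ with $s\le t$ is at most $16l\omega(1-e^{-\omega t})/\nu_1$ in absolute value. At most $l$ of these coefficients are nonzero, and each enters $x_t$ with weight at most $a_t/A_t$. Hence

$$|\kappa_{t,b}^p|\le32l^2\omega^2/\nu_1=64\theta^2l^2/L.$$

Write $|X|=(\mathbb E\|X\|^2/n)^{1/2}$, and split $\mathbf G_b^p=\mathbf Y_b^p+\Xi_b^p$ into exact gradients and noise. Conditional independence of the rows gives $\mathbb E\|M\Xi_b^p\|^2\le\|M\|^2\sigma^2/\beta_{pb}$ for every deterministic $M$.

In (7), apply the first bound of (8) to the gradients and the second to the noise. Use $\sqrt{A_t}\le3^l\sqrt{A_{pb}}$, which follows from (13) with period one, together with (12) and the monotonicity of $m_t$ and $w_t$. We obtain

$$\sqrt{A_t}\,|\mathbf x_t-\mathbf 1x_t|\le\frac{2^{12}\theta^2}L\sum_p\ \sum_{b\ge1:\ l=t-pb>p}l^2\Big(\frac3{16}\Big)^l\Big(\sqrt{A_{pb}}\,|\mathbf Y_b^p-\mathbf Y_{b-1}^p|+2q_p\sqrt{w_{pb}}\Big).$$

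We have $\sum_{l>p}l^2(3/16)^l\le C4^{-p}$. Young's convolution inequality in $t$ and the triangle inequality in $p$ give

$$\sqrt{\mathcal E}\le\frac{C\theta^2}L\sum_p4^{-p}q_p\Big(\frac{\sqrt{\mathcal Y_p}}{q_p}+2\sqrt{\mathcal N}\Big),$$

with $C$ independent of $\theta$. Since $q_p\le2^p$, Cauchy–Schwarz completes the proof. ∎

**Lemma 5 (Implementation).** On every connected graph, there are periods and matrices satisfying (4) and (8) for which Algorithm 1 is a span algorithm with $\sum_{t=0}^K\beta_t$ computation steps and at most

$$2\Delta+C\sum_{t=1}^K\big(\tau+\ell(T)+r(m_t)\big)$$

communication steps.

*Proof.* Let $\alpha=\lceil\max\{\tau,\ell(T)\}\rceil$ and $\alpha_j=2^j\alpha$. Let $j(t)$ be the least $j\ge0$ with $\alpha_j\ge r(m_t)$. It is nondecreasing in $t$, and $\alpha_{j(t)}\le\alpha+2r(m_t)$.

*Mixing.* Take $M$ from Definition 3. Its largest eigenvalue $\lambda$ is at least $16/17$, and the others have modulus at most $1/17$. Let $v$ be a top eigenvector with $\|v\|^2=n$ and $\mathbf 1^\top v\ge0$, and put $\bar W=M/\lambda$. Then $\|\bar W^l-vv^\top/n\|_2\le16^{-l}$.

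From $\lambda(I-\mathbf J)v=(I-\mathbf J)(M-\mathbf J)v$ we get $\|(I-\mathbf J)v\|^2\le n/256$. So the mean of $v$ exceeds $0.99$, and the *core* $\{i:v_i\ge1/2\}$ has at least $7n/8$ nodes. Let $V$ be diagonal, with entries $1/v_i$ on the core and $0$ elsewhere.

*Cells.* For $0\le j\le j(K)$, let $n_j$ be the largest integer with $r(n_j)\le\alpha_j$. At least $n/2$ nodes have $|B(i,\alpha_j)|\ge n_j$. Among them choose a maximal set of centers with pairwise distances above $2\alpha_j$. Their balls of radius $\alpha_j$ are disjoint, so there are at most $n/n_j$ centers.

Assign each core node within distance $2\alpha_j$ of a center to one such center. The resulting cells cover at least $3n/8$ nodes, and distances within a cell are at most $4\alpha_j$. Let $P_j$ average within each cell and vanish elsewhere. It is an orthogonal projection of rank at most $n/n_j$.

*Proxies.* Process the nodes in any order. Each chooses as its scale-$j$ proxy a nearest covered node that has been chosen fewer than $16$ times so far. At most $n/16$ nodes are ever chosen $16$ times. Thus the set $F_j$ of the remaining covered nodes has at least $n/4$ elements, and the proxy of $i$ is within $\operatorname{dist}(i,F_j)$ of $i$.

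Let row $i$ of the $0/1$ matrix $Q_j$ select this proxy, so that $\|Q_j\|_2\le4$. With $j=j(t)$, define

$$E_{t,l}=Q_jP_jV\bar W^lVQ_0^\top.$$

Since $Q_jP_jVv=Q_0Vv=\mathbf 1$,

$$E_{t,l}-\mathbf J=Q_jP_jV(\bar W^l-vv^\top/n)VQ_0^\top.$$

This matrix has operator norm at most $64\cdot16^{-l}$ and rank at most $n/n_j\le n/m_t$, which proves (8).

*Periods.* Put $\phi_i=\max_j\operatorname{dist}(i,F_j)/\alpha_j$. Give node $i$ the least period in $\{1,2,4,\dots\}$ that is at least $\phi_i$, capped at $K$. A period $p\ge2$ satisfies $p\le2\phi_i$. Using $e^{\gamma y}-1\le\gamma(e^y-1)$ for $0\le\gamma\le1$, and then (2),

$$\sum_{p\ge2}\pi_p(q_p^3-1)^2\le\sum_j\frac1n\sum_i\Big(e^{6\theta2^{-j}\operatorname{dist}(i,F_j)/(T\ell(T))}-1\Big)^2\le\frac{48\theta^2}{T^2}.$$

This proves (4). Nodes of period $K$ send nothing after initialization. Every other node of period $p$ is within $p\alpha_j$ of its scale-$j$ proxy.

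*Schedule.* Round $t$ consists of a phase of $4\alpha_{j(t)}$ communication steps, then $\beta_t$ computation steps, then a second such phase. Different messages travel concurrently. We show by induction that the scale-$j(t)$ proxy of $i$ holds $x_{i,t}$ at the end of round $t$.

A node of period $p$ computes $g_{i,b}$ in round $pb+\lceil p/2\rceil$. Block $b+1$ contains at least $p/2$ phases before this computation and at least $p/2$ after it. The earlier phases deliver $x_{i,pb}$, which takes at most $p\alpha_{j(pb)}$ steps. The later phases carry the increment to the scale-$0$ proxy and apply $\bar W^p$, which takes at most $2p\alpha$ steps. So $\bar W^pVQ_0^\top(\mathbf G_b^p-\mathbf G_{b-1}^p)$ is available after round $p(b+1)$.

In each later round $t$, the first phase multiplies this array once more by $\bar W$, and the second applies $P_{j(t)}V$ to a copy. This gives the proxies every term of (7).

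Initialization takes $\beta_0$ computation steps. Computing $\bar g_0$ and $x_K$ takes $\Delta$ communication steps each, by flooding. All operations on vectors are linear. ∎

**Lemma 6 (Obstruction to mixing).** There are a set $X\subseteq\mathcal V$, weights $\zeta_i\in[c,C]$, and vectors $\hat a_i=(1,a_i')$, $\hat b_i=(1,b_i')$ of norm at most $C$, indexed by $i\in X$, such that

$$\zeta:=\frac1n\sum_{i\in X}\zeta_i\ge c,\qquad\sum_{i\in X}\zeta_ia_i'=\sum_{i\in X}\zeta_ib_i'=0,\qquad\langle\hat a_i,\hat b_j\rangle=0\ \text{ if }\operatorname{dist}(i,j)<\tau.\tag{22}$$

*Proof.* Let $c_0=1/17$. The operator-norm distance from $\mathbf J$ to the symmetric $(\tau-1)$-local matrices exceeds $c_0$. By duality, there is a symmetric $Z$ of nuclear norm one with $\langle Z,\mathbf J\rangle>c_0$ and $Z_{ij}=0$ whenever $\operatorname{dist}(i,j)<\tau$. Its spectral decomposition gives vectors with

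$$nZ_{ij}=\langle a_i,b_j\rangle,\qquad\|a_i\|=\|b_i\|,\qquad\frac1n\sum_i\|a_i\|^2=1.$$

For $Y\subseteq\mathcal V$, put $a_Y=\frac1n\sum_{i\in Y}a_i$, and define $b_Y$ likewise. These vectors have norm at most one, and $\langle a_{\mathcal V},b_{\mathcal V}\rangle>c_0$. Let $X_0=\{i:\|a_i\|\le4/c_0\}$. Passing from $\mathcal V$ to $X_0$ changes each of the two vectors by at most $c_0/4$, so $\langle a_{X_0},b_{X_0}\rangle\ge c_0/2$.

Choose $X\subseteq X_0$ maximizing $\langle a_X,b_X\rangle-c_0|X|/(4n)$. Put $\zeta_i=\langle a_i,b_X\rangle=\langle a_X,b_i\rangle$. Then $\zeta=\langle a_X,b_X\rangle\in[c_0/4,1]$. Since $Z_{ii}=0$, deleting $i$ from $X$ decreases the inner product by $2\zeta_i/n$. Maximality gives $\zeta_i\ge c_0/8$, and clearly $\zeta_i\le4/c_0$.

Finally, set

$$a_i'=\sqrt\zeta\Big(\frac{a_i}{\zeta_i}-\frac{a_X}\zeta\Big),\qquad b_i'=\sqrt\zeta\Big(\frac{b_i}{\zeta_i}-\frac{b_X}\zeta\Big).$$

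These vectors are bounded by a universal constant, their weighted sums vanish, and $1+\langle a_i',b_j'\rangle=\zeta nZ_{ij}/(\zeta_i\zeta_j)$. ∎
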